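# Posterior estimation of a normal mean subject to minimaxity when the common variance is unknown: sets of actions from which every equivariant choice is minimax

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A Bayes rule is found one observation at a time, whereas minimaxity constrains an estimator as a whole. This mismatch is what makes the restricted risk Bayes problem of Hodges and Lehmann (1952) hard. Berger (1982) obtained explicit solutions by minimizing the Bayes risk over a manageable class of minimax estimators. DasGupta and Rubin (1986), henceforth DR, asked for a member of such a class that minimizes the posterior expected loss at every observation.

We use their setting. Let $X\sim N_p(\theta,\sigma^2I)$ and $(m+2)W\sim\sigma^2\chi^2_m$ be independent, with $p\ge3$ and $m\ge1$. The loss of an action $d$ is $\|d-\theta\|^2/\sigma^2$, so an estimator is minimax when its risk never exceeds $p$. Put

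$$n=m+2,\quad q=p-2,\quad N=p+m,\quad U=\|X\|^2,\quad F=U/W,\quad B=q/F,$$

and for a function $\tau$ of the data write

$$\delta_\tau=(1-\tau B)X. \tag{1.1}$$

Thus $\delta_1$ is the James–Stein estimator. Unless we say otherwise, $\sigma$ has the noninformative prior $d\sigma/\sigma$, and a *prior* is a probability distribution $\pi$ for $\mu=\theta/\sigma$. For spherically symmetric $\pi$, the Bayes rule $\delta_\pi$ has the form (1.1) with $\tau=\tau_\pi(F)$. (Our $\tau_\pi$ is $F/q$ times that of DR.)

Baranchik (1970) proved that $\delta_\tau$ is minimax if $\tau(F)$ is nondecreasing with values in $[0,2]$. DR use this class, as extended by Strawderman (1973), and take $\tau=\min(\tau_\pi,2)$. They warn that actions which are separately optimal need not assemble into a member of the class. Most of their paper is spent excluding this for particular priors, by proving monotonicity.

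We ask how large a class of minimax estimators can be if this difficulty is never to arise. Call $\delta$ *equivariant* if $\delta(tx,t^2w)=t\delta(x,w)$ for $t>0$. Consider families of sets $C(x,w)\subset\mathbb R^p$ with $C(tx,t^2w)=tC(x,w)$. A *selection* is a measurable equivariant $\delta$ with $\delta(x,w)\in C(x,w)$. The family is **safe** if every selection is minimax.

If the sets of a safe family are closed and convex, the posterior problem within it is solved for all priors at once: one takes the point of $C(X,W)$ nearest to $\delta_\pi$. The question is which families are safe.

Projection of a Bayes rule goes back to the limited translation rules of Efron and Morris (1971), which bound the risk but are not minimax. The differential inequality of Efron and Morris (1976) lets $\tau$ decrease slowly, and Maruyama and Strawderman (2009) use it for Bayes rules with nonmonotone $\tau$. It allows no downward jump, so it cannot show that a nondegenerate segment is safe. The closest earlier result we know is the integral inequality of Kubokawa (2009), by which $\delta_\tau$ is minimax if

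$$q\tau(F)^2+2n\tau(F)\le nN\int_0^1z^{m/2}\tau(F/z)\,dz\quad\text{for all }F.$$

This covers every $\tau(F)$ with values in $[l,u]\subset[0,2]$ exactly when

$$u-l\le \frac{q}{2N}\,u(2-u), \tag{1.2}$$

a length always below $1/2$.

Our results are as follows.

**(a)** For $0\le l\le u$, the family of segments $C_{l,u}=\{(1-\tau B)X:l\le\tau\le u\}$ is safe if and only if

$$(u-l)\,E\Big|T-\frac{l+u}2\Big|\le\frac{l(2-l)+u(2-u)}2,\qquad T=\frac nq\Big(\frac N{\chi^2_{m+4}}-1\Big). \tag{1.3}$$

The condition remains necessary if only projected Bayes rules need be minimax (Theorem 1). When $m\to\infty$ and $m=o(p^2)$, safe intervals approach the whole of $[0,2]$. The same condition says exactly how far Baranchik's $\tau$ may fall when the location and speed of the fall are unrestricted (Theorem 2).

**(b)** For $p\ge7$ there are explicit safe convex bodies of full dimension. When $m\to\infty$, $m=o(p^2)$ and $\|\mu\|^2$ is of order $p$, they are asymptotically maximal among safe families symmetric about the line through $X$ (Theorem 3).

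**(c)** Projection on the longest safe segment centered at $\delta_1$ has a relative savings loss (RSL) with an explicit bound, uniform over all spherically symmetric priors (Theorem 4). When $p/m\to\gamma\in(0,\infty)$ the bound is exponentially small. No equivariant minimax estimator, even one tailored to the prior, has a better worst-case exponent (Theorem 5).

**(d)** When $m\to\infty$ and $m=o(p^2)$, the worst RSL of projection on the bodies in (b), over all priors carried by $\|\mu\|^2\le\rho p$, has an explicit limit. The limit is zero exactly when $\rho\le1/3$ (Theorem 6).

The following example shows how little room monotonicity leaves.

**Example.** Let $\pi$ be a finite mixture of the laws $N_p(0,(a_i^{-1}-1)I)$, with $\max a_i/\min a_i\le r$. As in Lemma 6 of DR, $\tau_\pi$ is a constant multiple of the mean $\bar x$ of the numbers $x_i=a_iF/n$ under weights proportional to $w_i(1+x_i)^{-k}$. The $w_i>0$ do not depend on $F$, and for our prior on $\sigma$ we have $k=N/2+1$. Differentiation gives

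$$\frac{d\bar x}{d\log F}=\bar x-k\operatorname{Cov}\Big(x,\frac x{1+x}\Big).$$

Let $x_-$ and $x_+$ be the extreme $x_i$. The covariance is $(1+\bar x)E(1+x)^{-1}-1$. Bounding $(1+x)^{-1}$ by its chord shows that it is at most

$$\frac{(\bar x-x_-)(x_+-\bar x)}{(1+x_-)(1+x_+)}\le\bar x\,\frac{(\sqrt{x_+}-\sqrt{x_-})^2}{(\sqrt{x_+}+\sqrt{x_-})^2}.$$

Equality holds throughout for two components with $x_-x_+=1$ and $\bar x=1$. Hence $\tau_\pi$ is nondecreasing for all such mixtures if and only if $\sqrt r\le(\sqrt k+1)/(\sqrt k-1)$. This extends Lemma 8 of DR to any number of components, a question they left open. It also shows that the permitted ratio tends to 1 as $N$ grows. A safe segment needs no restriction on $r$.

## 2. Some preparatory lemmas

The risk $R(\mu,\delta)$ of an equivariant estimator depends only on $\mu$, so expectations are taken at $\sigma=1$. Write $\lambda=\|\mu\|^2$ and $Z=X-\mu$. Let

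$$G(\mu)=E(qWB)=q^2E(W^2/U),$$

and let $P^*_\mu$ have density $qWB/G(\mu)$ with respect to the sampling distribution. Under $P^*_\mu$, the variables $X$ and $W$ are independent and $nW\sim\chi^2_{m+4}$. Therefore

$$T=T(W)=\frac{N/W-n}{q}=1+\frac Nq\Big(\frac1W-1\Big)$$

has the law in (1.3), whatever $\mu$ is. Chi-square integrals and Stirling's inequality give $E^*(1/W)=1$ and

$$\Delta:=E^*\Big|\frac1W-1\Big|=\frac{2(n/2)^{n/2}e^{-n/2}}{\Gamma(n/2+1)}\le\frac2{\sqrt{\pi n}},$$

$$ET=1,\qquad \nu:=\operatorname{Var}T=\frac{2N^2}{mq^2},\qquad D:=E|T-1|=\frac Nq\Delta. \tag{2.1}$$

For $\tau=\tau(F)$, the identity below is Kubokawa's (2009) expression for the risk with the order of integration changed. We need it for more general $\tau$. Conditioning on an invariant statistic is a familiar device here; see, for example, Kortbi and Marchand (2012).

**Lemma 1.** If $\tau$ is measurable and $\tau(tX,t^2W)$ does not depend on $t$, then

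$$R(\mu,\delta_\tau)=p+G(\mu)\,E^*_\mu(\tau^2-2\tau T). \tag{2.2}$$

If $\tau$ is bounded and measurable and $\tau(tX,t^2W)$ is nondecreasing in $t$, the risk at $\sigma=1$ is at most the right side.

*Proof.* The risk minus $p$ is $E(\tau^2qWB-2\tau B\,X'Z)$. Put $t=\sqrt{nW}$ and $\omega=X/t$. Given $\omega$, the variable $t$ has density proportional to

$$f(t)=t^{N-1}\exp\{-\tfrac12\|t\omega-\mu\|^2-\tfrac12t^2\}, \tag{2.3}$$

and $B$ is constant. Also

$$(tf)'=(N-nW-X'Z)f=(qWT-X'Z)f.$$

Now $\int\tau\,(tf)'\,dt=-\int tf\,d\tau$, which is zero in the first case and nonpositive in the second. So $E(\tau B\,X'Z)$ equals, or is at least, $E(\tau T\,qWB)$.

By the Cauchy–Schwarz inequality these expectations exist if $E^*\tau^2<\infty$. Otherwise both sides of (2.2) are infinite. ∎

In particular, $G(\mu)$ is the risk saved by the James–Stein estimator.

**Lemma 2.** (i) $EU^{-1}\ge(q+\lambda)^{-1}$. If $p\ge7$, then $EU^{-2}\le(p-6+\lambda)^{-2}$.

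(ii) Fix $p,m$ and let $\lambda\to\infty$. Under $P^*_\mu$, $\lambda/F-W\to0$ in probability, and the law of $\lambda/F$ tends in total variation to that of $W$.

*Proof.* Write $U$ as $\chi^2_{p+2J}$, with $J$ Poisson of mean $\lambda/2$. Then

$$EU^{-1}=E(q+2J)^{-1}=\tfrac12\int_0^1(1-x)^{(p-4)/2}e^{-\lambda x/2}dx,$$

$$EU^{-2}=\tfrac14\int_0^1x(1-x)^{(p-6)/2}e^{-\lambda x/2}dx.$$

Jensen's inequality and $1-x\le e^{-x}$ give (i).

The first integral shows that $E(\lambda/U)\to1$. Since $\lambda/U\to1$ in probability, Scheffé's lemma gives convergence in $L^1$. Hence $\lambda/U\to1$ in $P^*_\mu$-probability too. Now $\lambda/F=W\cdot\lambda/U$ is a product of independent factors and $W$ has a density. Since dilation is continuous in $L^1$, (ii) follows. ∎

For equivariant $\delta$ put $r(\pi,\delta)=\int R(\mu,\delta)\,\pi(d\mu)$. Let $P_\pi$ be the joint law with $\mu\sim\pi$ and $\sigma=1$, and let $P^*_\pi$ have density proportional to $qWB$ with respect to it. Part (i) of the next lemma is standard; compare Maruyama and Strawderman (2020).

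**Lemma 3.** (i) For every prior, $\delta_\pi$ exists and is equivariant. The posterior expected loss of $d$ is an increasing function of $\|d-\delta_\pi\|$. For equivariant $\delta$,
$$r(\pi,\delta)-r(\pi,\delta_\pi)=E_\pi\|\delta-\delta_\pi\|^2.$$

(ii) For a measurable family $C$ of closed convex sets, $E_\pi\operatorname{dist}^2(\delta_\pi,C)\le E_\pi\operatorname{dist}^2(\mu,C)$.

(iii) If $\pi$ is spherically symmetric, then $\tau_\pi=E^*_\pi(T\mid F)$. If $\pi$ is uniform on the sphere $\|\mu\|^2=\lambda$, then $E^*_\pi(\tau_\pi-T)^2\to0$ as $\lambda\to\infty$.

*Proof.* At $(X,nW)=(\omega,1)$, the posterior law of $(t,\mu)$, where $t=1/\sigma$, is proportional to $f(t)\,dt\,\pi(d\mu)$. It has all moments, because the exponent in (2.3) is negative definite in $(t,\mu)$. It is also the law of $(\sqrt{nW},\mu)$ given $\omega$ under $P_\pi$.

In both readings, an equivariant rule with value $d$ at this point has loss $\|td-\mu\|^2$. The best $d$ is the mean of $\mu/t$ with weight $t^2$. This gives (i), and Jensen's inequality gives (ii).

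For spherically symmetric $\pi$, the rule $\delta_\pi$ commutes with orthogonal maps, so it has the form (1.1) with $\tau=\tau(F)$. By (i) and (2.2), $\tau_\pi$ minimizes $E^*_\pi(\tau-T)^2$ among functions of $F$.

Finally, for the uniform prior and bounded continuous $g$, Lemma 2 gives
$$E^*_\pi(\tau_\pi-T)^2\le E^*_\pi\{g(\lambda/F)-T\}^2\to E^*\{g(W)-T\}^2.$$
The limit can be made arbitrarily small by the choice of $g$. ∎

## 3. Priors which are spherically symmetric

Here the Bayes action lies on the line through $X$, so we study segments. Define

$$\Psi(l,u)=E\max_{l\le x\le u}(x^2-2xT).$$

The maximum occurs at an endpoint. Writing $\max(a,b)=(a+b+|a-b|)/2$ shows that $\Psi(l,u)\le0$ is condition (1.3). The function $\Psi$ is continuous, it increases with the interval, and $\Psi(u,u)=u(u-2)$. In particular $\Psi(l,u)\le0$ forces $[l,u]\subset[0,2]$.

We first prove sufficiency, allowing the endpoints to move. The proof uses the usual rearrangement argument for submodular functions.

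**Lemma 4.** Let $l(F)\le u(F)$ be nondecreasing functions with $\Psi(l(F),u(F))\le0$ for all $F$. Suppose that $\tau$ is measurable, $l(F)\le\tau(X,W)\le u(F)$, and $\tau(tX,t^2W)$ is nondecreasing in $t$. Then $\delta_\tau$ is minimax.

*Proof.* The hypotheses are unchanged by rescaling the data, so take $\sigma=1$. Put
$$Q(F,s)=\max_{l(F)\le x\le u(F)}(x^2-2xs).$$
We claim that for $F_1\le F_2$ and $s_1\le s_2$,

$$Q(F_1,s_1)+Q(F_2,s_2)\le Q(F_1,s_2)+Q(F_2,s_1). \tag{3.1}$$

Let $x_i$ attain $Q(F_i,s_i)$. If $x_1\le x_2$, use $x_i$ with $F_i$ on the right. The resulting sum exceeds the left side by $2(x_2-x_1)(s_2-s_1)\ge0$. If $x_1>x_2$, both points lie in both intervals, and using $x_i$ with $s_i$ reproduces the left side. This proves (3.1).

Given $X$, both $F$ and $T$ are decreasing functions of $W$. Let $W'$ be an independent copy of $W$ under $P^*_\mu$. Apply (3.1) to the two pairs $(F,T)$ determined by $W$ and $W'$, and take expectations. This gives

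$$E^*(\tau^2-2\tau T)\le E^*Q(F,T(W))\le E^*Q(F,T(W'))=E^*\Psi(l(F),u(F))\le0.$$

Lemma 1 completes the proof. ∎

**Lemma 5.** Let $0\le l\le u$ and $\Psi(l,u)>0$. Let $\tau_0$ be bounded and measurable, with $\tau_0(F)\to u$ as $F\to\infty$. Put $\tau=\tau_0$ on $F<F_0$ and $\tau=l$ on $F\ge F_0$. For all large $F_0$, $\delta_\tau$ is not minimax.

*Proof.* Define $w_0$ by $T(w_0)=(l+u)/2$, and take $\lambda=w_0F_0\to\infty$. The event $F<F_0$ is $\lambda/F>w_0$. By Lemma 2,
$$\tau-\big(u\,1_{W>w_0}+l\,1_{W\le w_0}\big)\to0$$
in $P^*_\mu$-probability. The function in parentheses maximizes $x^2-2xT$ on $[l,u]$. Hence $E^*_\mu(\tau^2-2\tau T)\to\Psi(l,u)>0$, and (2.2) applies. ∎

Bayes rules can imitate such a step.

**Lemma 6.** For each $F_0>0$ there is a sequence of spherically symmetric priors along which $\tau_\pi(F)\to F/q$ for $F<F_0$, and $\tau_\pi(F)\to-n/q$ for $F>F_0$.

*Proof.* Let
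$$M(x)=\sum_{j\ge0}\frac{(N/2)_j}{(p/2)_j}\frac{x^j}{j!}.$$
Comparison of coefficients gives $1\le M'/M\le N/p$ on $[0,\infty)$. Put $z=F/(n+F)$ and $x=\lambda z/2$, and let $x_0$ be the value of $x$ at $F_0$. Mix a point mass at zero and the uniform law on $\|\mu\|^2=\lambda$, with weights in the ratio $1:e^{\lambda/2}/M(x_0)$.

Use the posterior from the proof of Lemma 3, where $\|\omega\|^2=F/n$. The average of $e^{t\mu'\omega}$ over the sphere is
$$\sum_j\frac{(\lambda t^2\|\omega\|^2/4)^j}{j!\,(p/2)_j}.$$
Regard the index as a latent variable $J$, with $J=0$ at the atom. Given $J$, we have $(1+\|\omega\|^2)t^2\sim\chi^2_{N+2J}$. Applying $t\,\partial/\partial t$ to the series gives $E(t\mu'\omega)=2EJ$. Integrating out $t$, we obtain

$$1-\tau_\pi B=\frac{E(t\mu'\omega)}{\|\omega\|^2Et^2}=\frac{2EJ}{z(N+2EJ)},\qquad EJ=\frac{xM'(x)}{M(x_0)+M(x)}.$$

Let $\lambda\to\infty$. If $F<F_0$, then $EJ\le(N/p)xe^{x-x_0}\to0$. If $F>F_0$, then $EJ\ge x/2\to\infty$. The two limits follow. ∎

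Write $\delta^{l,u}_\pi$ for the projection of $\delta_\pi$ on $C_{l,u}$. By Lemma 3 it minimizes the posterior expected loss over the segment at every observation.

**Theorem 1.** For $p\ge3$, $m\ge1$ and $0\le l\le u$, the following are equivalent.

1. $C_{l,u}$ is safe.
2. $\delta^{l,u}_\pi$ is minimax for every spherically symmetric prior.
3. Condition (1.3) holds.

In particular, $C_{1-h,1+h}$ is safe if and only if $h\le h_0:=\sqrt{1+D^2}-D$.

*Proof.* Lemma 4 shows that 3 implies 1, and 1 clearly implies 2.

Suppose 3 fails. Apply Lemma 5, with $\tau_0$ the projection of $F/q$ on $[l,u]$, to get a rule whose risk exceeds $p$ at some $\mu$. By Lemma 6 its $\tau$ is a bounded almost everywhere limit of those of rules $\delta_\pi^{l,u}$. By (2.2) and dominated convergence, one of these has risk above $p$ at the same $\mu$.

For the symmetric segment, (1.3) reads $2hD\le1-h^2$. ∎

By (2.1), $h_0\to1$ when $m\to\infty$ and $m=o(p^2)$. For fixed $p$ and $m\to\infty$, the length $2h_0$ is asymptotic to $q\sqrt\pi/(2\sqrt m)$. This is about $\sqrt{\pi m}$ times the greatest length allowed by (1.2).

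For $0\le u\le2$, let $L(u)$ be the least $l\in[0,u]$ satisfying (1.3). Continuity gives $L(u)<u$ for $0<u<2$. Baranchik's condition is unaffected by a nondecreasing change of the variable $F$. The next theorem gives the weakest sufficient condition with that property.

**Theorem 2.** Let $\tau:(0,\infty)\to[0,2]$ be measurable. If

$$\tau(F_2)\ge L(\tau(F_1))\quad\text{whenever }F_1<F_2, \tag{3.2}$$

then $\delta_\tau$ is minimax. Moreover, $\delta_{\tau\circ g}$ is minimax for every nondecreasing $g:(0,\infty)\to(0,\infty)$ if and only if (3.2) holds.

*Proof.* The functions $l(F)=\inf_{F'\ge F}\tau(F')$ and $u(F)=\sup_{F'\le F}\tau(F')$ are nondecreasing and enclose $\tau$. By (3.2) and continuity, $\Psi(l(F),u(F))\le0$, so Lemma 4 applies. Every $\tau\circ g$ also satisfies (3.2).

If (3.2) fails at $F_1<F_2$, let $g=F_1$ below $F_0$ and $g=F_2$ from $F_0$ on. Lemma 5 then applies. ∎

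**Remark 1.** Some restriction on the choice of actions is necessary. Let $l<u$, and take $\tau=u$ on $\|X\|\le s$ and $\tau=l$ elsewhere. At $\sigma=1$ and $\|\theta\|=s\to\infty$, the risk minus $p$ is
$$O(s^{-2})-2q(m/n)E(\tau X'Z/U).$$
Let $Z_1$ be the component of $Z$ along $\theta$. The variable $sX'Z/U$ tends to $Z_1$, and is bounded in $L^{3/2}$ because $E(s^2/U)$ is bounded. Also $\tau\to u1_{Z_1<0}+l1_{Z_1>0}$. So $s$ times the excess risk tends to $2q(m/n)(u-l)/\sqrt{2\pi}>0$.

Replacing $W$ by 1 gives the same conclusion for known variance. The freedom in Theorem 1 comes from the fact that an equivariant choice cannot use the true scale.

**Remark 2.** Lemma 4 also covers some informative priors on $\sigma$. Let $\mu$ have density $g(\|\mu\|^2)$, with $g$ differentiable and log-concave, and let $\sigma^2$ have an inverted gamma prior with scale $a>0$. Lemmas 1 and 3 of DR express $\tau_\pi B$ as the mean of a nondecreasing function of $z$, under a density proportional to $c(z)\exp\{-z(n+2a/W)/(2F)\}$.

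By monotone likelihood ratio, $\tau_\pi$ is then nondecreasing in $W$ for fixed $F$. This is the wrong direction for Strawderman's class, but it is what Lemma 4 requires. So $\delta^{l,u}_\pi$ is minimax under (1.3) for these priors too.

## 4. Priors which are not spherically symmetric

For priors such as independent Cauchy or double exponential coordinates, one wants to leave the line through $X$. Every action can be written uniquely as

$$d=(1-\tau B)X+\sqrt{qW}\,v,\qquad v\perp X.$$

Put $b=\sqrt{(1-B)_+}$ and define

$$H(d)=(\tau-1)^2+\frac{\|v\|^2+2b\|v\|}{B},\qquad S_h=\{d:H(d)\le h^2\}. \tag{4.1}$$

The set $S_h$ is a convex spindle, obtained by rotating a circular arc about the chord $C_{1-h,1+h}$. It is suggested by Stein's picture of high-dimensional shrinkage (see Brown and Zhao, 2012), in which $\theta$ lies near a ring around the James–Stein estimate.

Let $\mu_\perp$ be the component of $\mu$ orthogonal to $X$, and put $y=\|\mu_\perp\|/\sqrt{qW}$.

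**Lemma 7.** If $p\ge7$, then for every $\mu$,

$$E^*_\mu(y-b)_+\le\eta:=\Big(\frac{\sqrt{2p}}{p-6}+\Delta\Big)^{1/2}+\frac{\sqrt p}{p-6}.$$

*Proof.* Let $Z_1$ be the component of $Z$ along $\mu$, or along any fixed direction if $\mu=0$. Put $K=\|Z\|^2-Z_1^2$. Then $U=(\sqrt\lambda+Z_1)^2+K$ and $\|\mu_\perp\|^2=\lambda K/U$. Since $\sqrt\lambda\le\sqrt{U-K}+|Z_1|$,

$$\|\mu_\perp\|\le\sqrt{K(1-K/U)}+|Z_1|.$$

The function $k\mapsto k(1-k/U)_+$ is 1-Lipschitz on $[0,\infty)$, and its value at $qW$ is $qWb^2$. Therefore

$$(y-b)_+\le\Big(\frac{|K-q|}{qW}+\Big|\frac1W-1\Big|\Big)^{1/2}+\frac{|Z_1|}{\sqrt{qW}}. \tag{4.2}$$

By Lemma 2(i) and the Cauchy–Schwarz inequality, any function $g$ of $X$ satisfies
$$E^*|g|\le\frac q{p-6}(Eg^2)^{1/2}.$$
Here $E(K-q)^2=2p-1$ and $EZ_1^2=1$. Take expectations in (4.2), using independence, Jensen's inequality and $E^*(1/W)=1$. ∎

**Lemma 8.** If $p\ge7$ and $h^2+2h(D+\eta)\le1$, then $S_h$ is safe.

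*Proof.* Every point of $S_h$ has $|\tau-1|\le h$. It also has $\|v\|\le hB$. For $B\ge1$ this follows from $\|v\|^2\le h^2B$. For $B<1$ it follows from
$$(hB)^2+2b\,hB\ge h^2B(B+b^2)=h^2B.$$

For a selection $\delta$, both $\tau$ and $v$ are scale invariant, and

$$\|\delta-\mu\|^2\le\|\delta_\tau-\mu\|^2+qW(\|v\|^2+2y\|v\|).$$

Use Lemma 1 and the identity $\tau^2-2\tau T=(\tau-1)^2-2(\tau-1)(T-1)+1-2T$. With Lemma 7 we get

$$\frac{R(\mu,\delta)-p}{G(\mu)}\le E^*\Big\{H(\delta)+2|\tau-1||T-1|+\frac{2\|v\|}B(y-b)_+\Big\}-1\le h^2+2h(D+\eta)-1.\quad∎$$

Suppose now that $p,m\to\infty$ and $\lambda/p\to\rho\in[0,\infty)$. The law of large numbers gives, in probability,

$$W\to1,\qquad A:=\frac{X'Z}{qW}\to1,\qquad B\to\frac1{1+\rho},\qquad y,\,b\to\sqrt{\frac\rho{1+\rho}}. \tag{4.3}$$

Call a family *axially symmetric* if $C(x,w)$ is invariant under the orthogonal maps that fix $x$.

**Lemma 9.** Let $p,m\to\infty$ and $\lambda/p\to\rho\in(0,\infty)$. If each $\delta$ is a selection from an axially symmetric safe family, then for every constant $c$,
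$$\limsup E_\mu\min\{H(\delta),c\}\le1.$$

*Proof.* For the given $\mu$, replace $v$ by $-\|v\|\mu_\perp/\|\mu_\perp\|$, outside the null set where $\mu_\perp=0$. Since $\mu_\perp$ depends on $X$ only through its direction, the result $\tilde\delta$ is again a selection. Its loss is

$$\|\tilde\delta-\mu\|^2=qW\{B(\tau-A)^2+(\|v\|+y)^2\}.$$

We have $B(\tau-1)^2+(\|v\|+b)^2=BH(\delta)+b^2$. So (4.3) and the triangle inequality give
$$\|\tilde\delta-\mu\|/\sqrt{qW}\ge\{B\min(H(\delta),c)+b^2\}^{1/2}-o_P(1).$$
The loss is nonnegative and the truncated quantity is bounded. Hence

$$1\ge\frac{R(\mu,\tilde\delta)}p\ge\frac{E_\mu\min\{H(\delta),c\}+\rho}{1+\rho}-o(1).\quad∎$$

**Theorem 3.** Let $p\ge7$ and $h_1=\sqrt{1+(D+\eta)^2}-(D+\eta)$.

(i) The family $S_{h_1}$ is safe. For every prior, the projection $\delta^S_\pi$ of $\delta_\pi$ on $S_{h_1}$ is minimax, and it minimizes the posterior expected loss over $S_{h_1}$ at every observation.

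(ii) Let $m\to\infty$ with $m=o(p^2)$. Then $h_1\to1$. Suppose that $C\supset S_{h_1}$ is axially symmetric and safe, that $\delta$ is a selection from $C$, and that $\|\mu\|^2/p\to\rho\in(0,\infty)$. Then $P_\mu(\delta\in S_{1+\xi})\to1$ for every $\xi>0$.

*Proof.* Part (i) follows from Lemmas 3 and 8. In (ii), both $D$ and $\eta$ tend to zero, so $h_1\to1$.

Form the selection that equals $\delta$ where $\delta\notin S_{1+\xi}$ and equals the tip $\delta_{1+h_1}$ elsewhere. Lemma 9, with $c=(1+\xi)^2$, gives
$$h_1^2+(c-h_1^2)P_\mu(\delta\notin S_{1+\xi})\le1+o(1).\quad∎$$

## 5. Bayes risks, worst-case RSL's, and a table

Following Efron and Morris (1971), we measure the cost of using an equivariant $\delta$ by

$$\operatorname{RSL}(\pi,\delta)=\frac{r(\pi,\delta)-r(\pi,\delta_\pi)}{p-r(\pi,\delta_\pi)}=\frac{E_\pi\|\delta-\delta_\pi\|^2}{E_\pi\|X-\delta_\pi\|^2}.$$

For spherically symmetric $\pi$ this becomes

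$$\operatorname{RSL}(\pi,\delta_\tau)=\frac{E^*_\pi(\tau-\tau_\pi)^2}{E^*_\pi\tau_\pi^2}. \tag{5.1}$$

DR evaluate the RSL for a normal prior, and their bounds for other priors involve the marginal density. Here the law of $T$ is the same for all priors, which yields a single bound. In Theorems 4 and 5, suprema are over all spherically symmetric priors.

**Theorem 4.** Let $l\le1\le u$ and $\varepsilon=E\operatorname{dist}^2(T,[l,u])$. Then

$$\frac{\varepsilon}{1+\nu}\le\sup_\pi\operatorname{RSL}(\pi,\delta^{l,u}_\pi)\le\frac\varepsilon{1+\varepsilon}.$$

In particular, the worst RSL of the James–Stein estimator is exactly $\nu/(1+\nu)$.

*Proof.* The numerator in (5.1) is $s=E^*_\pi\operatorname{dist}^2(\tau_\pi,[l,u])$. By Lemma 3(iii) and Jensen's inequality, $s\le\varepsilon$. Since $E^*_\pi\tau_\pi=1$, the denominator is $1+E^*_\pi(\tau_\pi-1)^2\ge1+s$. This gives the upper bound.

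For uniform priors on growing spheres, Lemma 3(iii) shows that the numerator tends to $\varepsilon$ and the denominator to $1+\nu$. If $l=u=1$, then $\varepsilon=\nu$. ∎

Safety is a much stronger requirement than minimaxity. Nevertheless it costs nothing in the worst-case exponent. Put $I(x)=(x-1-\log x)/2$.

**Theorem 5.** Let $p,m\to\infty$ with $p/m\to\gamma\in(0,\infty)$, and put $x_\gamma=(1+\gamma)/(1+2\gamma)$. Let $\mathcal M$ be the class of all equivariant minimax estimators. Then both

$$\sup_\pi\operatorname{RSL}(\pi,\delta_\pi^{1-h_0,1+h_0})\qquad\text{and}\qquad\sup_\pi\inf_{\delta\in\mathcal M}\operatorname{RSL}(\pi,\delta)$$

are equal to $\exp\{-mI(x_\gamma)+o(m)\}$.

*Proof.* By Theorem 1 the first quantity is at least the second. We bound the first from above and the second from below.

*Upper bound.* Since $h_0\to1$, the event $|T-1|>h_0$ says that $W$ lies outside an interval whose endpoints tend to $x_\gamma$ and $1+\gamma$. Now
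$$I(x_\gamma)\le I(1/x_\gamma)\le I(1+\gamma).$$
Chernoff's bound therefore gives this event probability at most $\exp\{-mI(x_\gamma)+o(m)\}$. For fixed $k>1$, Hölder's inequality gives
$$\varepsilon\le\{E|T-1|^{2k}\}^{1/k}P(|T-1|>h_0)^{1-1/k},$$
and the first factor is bounded for large $m$. Let $m\to\infty$ and then $k\to\infty$, and apply Theorem 4.

*Lower bound.* We use a change of measure, as in the constrained risk inequality of Brown and Low (1996). Averaging over the orthogonal group preserves minimaxity and does not increase the Bayes risk. So it suffices to consider minimax rules $\delta_\tau$ with $\tau=\tau(F)$.

Fix $0<x<x_\gamma$. Since $T(x)$ has a limit above 2, there is $\xi>0$ such that, for large $m$,
$$T(w)\ge2+3\xi\quad\text{whenever }|w-x|\le m^{-1/3}.$$
Let $\pi$ be uniform on $\|\mu\|^2=\lambda$, and put $Y=\lambda/F$. Define
$$\mathcal A=\{w:|w-x|\le m^{-1/3},\ \tau(\lambda/w)\le2+\xi\}.$$

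Take $\mu_1$ with $\|\mu_1\|^2=\lambda/x$. Minimaxity at $\mu_1$ and (2.2) give $E^*_{\mu_1}(\tau-T)^2\le1+\nu$. Consequently
$$\{E^*_{\mu_1}(\tau-1)^2\}^{1/2}\le\sqrt{1+\nu}+\sqrt\nu\to1.$$
By Markov's inequality, $P^*_{\mu_1}(\tau\le2+\xi)\ge3\kappa$ for large $m$, where $\kappa>0$ depends only on $\xi$.

By Lemma 2, the law of $Y$ under $P^*_{\mu_1}$ tends in total variation to that of $xW$ as $\lambda\to\infty$. Also $P^*(|xW-x|>m^{-1/3})\to0$. Thus, for large $m$ and then large $\lambda$, we have $P^*(xW\in\mathcal A)\ge\kappa$, uniformly in $\tau$.

On $\mathcal A$, the ratio of the density of $W$ to that of $xW$ is
$$x^{(m+4)/2}\exp\{nw(1/x-1)/2\}=\exp\{-mI(x)+o(m)\},$$
uniformly in $w$. Hence $P^*(W\in\mathcal A)\ge\exp\{-mI(x)+o(m)\}$.

Keep $p,m$ fixed and let $\lambda\to\infty$. By Lemmas 2 and 3(iii), under $P^*_\pi$ the law of $Y$ tends in total variation to that of $W$, and $\tau_\pi-T(Y)\to0$ in probability. If $Y\in\mathcal A$ and $|\tau_\pi-T(Y)|\le\xi$, then $\tau_\pi-\tau\ge\xi$. Since $E^*_\pi\tau_\pi^2\le1+\nu$, formula (5.1) gives

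$$\liminf_{\lambda\to\infty}\ \inf_{\delta\in\mathcal M}\operatorname{RSL}(\pi,\delta)\ge\frac{\xi^2}{1+\nu}\exp\{-mI(x)+o(m)\}.$$

Finally let $x\uparrow x_\gamma$. ∎

We now drop spherical symmetry.

**Theorem 6.** Fix $\rho>0$, and let $m\to\infty$ with $m=o(p^2)$. Taking the supremum over all priors carried by $\{\|\mu\|^2\le\rho p\}$,

$$\sup_\pi\operatorname{RSL}(\pi,\delta^S_\pi)\longrightarrow\Big(2\sqrt{\frac\rho{1+\rho}}-1\Big)_+^2.$$

*Proof.* Put $b_0=\sqrt{\rho/(1+\rho)}$ and $c=(2b_0-1)_+$. Let $\Theta$ be the disc of actions with $\tau=1$ and $\|v\|\le b$. Then
$$\operatorname{dist}^2(\mu,\Theta)=qW\{B(A-1)^2+(y-b)_+^2\}.$$
By (4.3), applied along subsequences, this is $o_P(p)$ uniformly over $\lambda\le\rho p$. Moreover $\operatorname{dist}(\mu,\Theta)\le\|Z\|+qW/\sqrt U$, whose fourth moment is $O(p^2)$ by Lemma 2(i). Hence Lemma 3(ii) gives, uniformly in $\pi$,

$$E_\pi\operatorname{dist}^2(\delta_\pi,\Theta)=o(p). \tag{5.2}$$

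Take $d\in\Theta$ and write $s=\|v\|\le b$. If $B\ge1$, then $d=\delta_1\in S_{h_1}$. If $B<1$, the section $\tau=1$ of $S_{h_1}$ has $v$-radius
$$\sqrt{b^2+h_1^2B}-b\ge h_1-b.$$
The ratio $(s+b-1)_+/\sqrt{B+s^2}$ is nondecreasing in $s$, and it equals $(2b-1)_+$ at $s=b$. Also $\|d-X\|^2=qW(B+s^2)\le qW$. In both cases, therefore,

$$\operatorname{dist}(d,S_{h_1})\le c\|d-X\|+\sqrt{qW}\{2(b-b_0)_++1-h_1\}.$$

By (4.3), the last term has $L^2$ norm $o(\sqrt p)$, uniformly in $\pi$. Apply this inequality to the projection of $\delta_\pi$ on $\Theta$, and use (5.2). We obtain

$$\{E_\pi\|\delta_\pi^S-\delta_\pi\|^2\}^{1/2}\le c\,\{E_\pi\|X-\delta_\pi\|^2\}^{1/2}+o(\sqrt p).$$

The Bayes rule saves at least as much as $\delta_1$, so by Lemma 2(i),
$$E_\pi\|X-\delta_\pi\|^2\ge\frac{mq^2}{n(q+\rho p)},$$
which is of order $p$. Thus the upper limit of the supremum is at most $c^2$.

For the lower bound, let $\pi$ be a point mass at $\mu$, with $\|\mu\|^2=\rho p$. The equivariant rule $\sqrt W\mu$ has risk $o(p)$ at $\mu$, so $r(\pi,\delta_\pi)=o(p)$. When $B<1$, every point of $S_{h_1}$ has $\|v\|\le1-b$, and so lies at distance at least $\sqrt{qW}(y+b-1)_+$ from $\mu$. By (4.3), $r(\pi,\delta_\pi^S)\ge(c^2-o(1))p$. ∎

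At $\rho=1$, where the signal may be as strong as the noise, the limit is $(\sqrt2-1)^2\approx0.17$. For the same point prior, every equivariant estimator on the line through $X$ has limiting RSL at least $1/2$, since its loss is at least $qWy^2$.

Table 1 gives rounded values for the segment $[1-h_0,1+h_0]$. Its last two columns refer to all spherically symmetric priors.

**Table 1: Lengths of safe segments and worst-case RSL's**

| $p$ | $m$ | Greatest length from (1.2) | $2h_0$ | Worst RSL of James–Stein | Bound $\varepsilon/(1+\varepsilon)$ for projection |
|---|---|---|---|---|---|
| 5 | 4 | .17 | .66 | .82 | .79 |
| 15 | 20 | .19 | 1.09 | .42 | .21 |
| 50 | 20 | .34 | 1.42 | .18 | .024 |
| 50 | 50 | .24 | 1.45 | .15 | .009 |

In small dimensions the uniform guarantee is weak, and for a normal prior the rule of DR remains the natural choice. With $p=m=50$, however, one may start from any spherically symmetric prior and restrict $\tau_\pi$ to $[1-h_0,1+h_0]$, which is about $[0.27,1.73]$. The resulting estimator is exactly minimax and keeps over 99 percent of the Bayes savings.

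Two questions remain open. The constant $h_1$, unlike $h_0$, is shown to be best only asymptotically. Also, inverted gamma priors on $\sigma^2$ are covered only in the log-concave case of Remark 2, because their Bayes rules are in general not equivariant.
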